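# A short proof, and a correction, of the statistical bound for distributed Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a Gaussian random field from $M$ randomly located noisy samples, using its first $E$ Karhunen-Loève (KL) eigenfunctions. Pillonetto, Schenato and Varagnolo state that the error is below an explicit bound with probability at least $1-\alpha$. We show that this is false as printed, and turn to the statement they later made precise, in which the error is averaged over an event of probability at least $1-\alpha$. One identity and one matrix inequality prove this statement for all admissible parameters, with one factor of the bound enlarged. A further lemma recovers exactly the published bound when $\alpha\le 1/2\le\varepsilon$, where $\varepsilon$ is the eigenvalue threshold. Outside this range we obtain the exact bound only under an additional condition on $M$.

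*Keywords:* Gaussian processes, distributed estimation, random design, regularization, matrix Chernoff bound

## 1. INTRODUCTION

A network of agents that reconstructs a field from $M$ measurements can seldom afford to share them all and invert an $M\times M$ matrix. Keeping only $E$ eigenfunctions of the prior covariance reduces the task to averaging $E^2+E$ numbers. Theorem 5 of Pillonetto et al. (2017), called PSV below, quantifies the error of the resulting estimator. This note revisits its proof.

**Literature review:** PSV state a high-probability bound, but their argument aims at a conditional mean, their inequality (C.1). The journal version (Pillonetto et al., 2019, Definition 3 and Theorem 4) adopts the conditional-mean formulation explicitly, with the same hypothesis and the same bound. Our comparison of proofs is with PSV; we have not examined the appendix of the journal version.

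The closest earlier argument is that of Cohen et al. (2013) for unregularized least squares. They bound the inverse Gram matrix on a good event, drop the event, and compute a second moment by orthogonality. Appendix B adapts this scheme. Like them and like PSV, we take the probability of the event from Tropp (2012). For ridge regression, Hsu et al. (2014) give deviation bounds of a different form. Mourtada and Rosasco (2022) give an elementary analysis for well-specified models, which the truncated model is not.

**Statement of contributions:**

- The printed theorem is false (Proposition 2), so it has no proof at its literal strength.
- A few lines prove the conditional-mean bound for all admissible parameters, with one denominator $d_e^2$ replaced by $d_1d_e$ (Theorem 3(a)). For the parameters of PSV's experiments, this raises the bound by less than $0.6\%$.
- The denominator $d_e^2$ rests in PSV on an invalid matrix comparison. We prove the bound with $d_e^2$ for every admissible kernel when $\alpha\le1/2\le\varepsilon$, and in some further cases (Theorem 3(b)). We do not reach all admissible parameters, and Remark 4 describes what is left.

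**Structure of the manuscript:** Sections 2 and 3 introduce the model and the estimator. Section 4 states the results, Section 5 compares them with PSV, and Section 6 concludes. The main proofs are in the appendices.

## 2. THE ESTIMATION PROBLEM

### 2.1 The measurements model

Let $\mu$ be a non-degenerate probability measure on a compact set $\mathcal X$. The data are
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M,$$
where $x_m\sim\mu$, $\nu_m\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $f$ is a centered Gaussian field with continuous covariance $K$. All these objects are independent.

### 2.2 The KL expansion

Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $K$, with eigenfunctions $\phi_e$ orthonormal in $L^2(\mu)$. Then $f=\sum_e a_e\phi_e$, with independent $a_e\sim\mathcal N(0,\lambda_e)$. As in PSV, we assume the following throughout.

**Assumption 1.** There is $k<\infty$ such that $\phi_e(x)^2\le k$ for all $e$ and $x$.

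Orthonormality forces $k\ge1$. Fix $E$ with $\lambda_E>0$, and set
$$\phi:=[\phi_1,\dots,\phi_E]^T,\qquad \Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_E),\qquad \tau:=\sum_{j>E}\lambda_j,\qquad \gamma:=\frac{kE}{M}.$$

## 3. THE FINITE-DIMENSIONAL ESTIMATOR

Let $G$ be the $M\times E$ matrix with rows $\phi(x_m)^T$, and put
$$S:=\frac{G^TG}{M},\qquad R:=\frac{\sigma^2}{M}\Lambda^{-1},\qquad A:=S+R.$$
The estimator is $\widehat f:=\phi^T\widehat{\boldsymbol a}$, with $\widehat{\boldsymbol a}:=A^{-1}G^T\boldsymbol y/M$. Its error given the locations $\boldsymbol x=(x_1,\dots,x_M)$ is the random variable
$$\mathrm{Err}:=\mathbb E\big[\|f-\widehat f\|_{L^2(\mu)}^2\mid\boldsymbol x\big].$$

## 4. STATISTICAL CHARACTERIZATION

Call $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$ *admissible* if they satisfy the hypothesis of PSV,
$$h(\varepsilon):=1-\varepsilon+\varepsilon\log\varepsilon\ \ge\ \gamma\log(E/\alpha). \tag{1}$$
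Define
$$\mathcal E:=\{S\succeq\varepsilon I\},\qquad D:=\varepsilon I+R=\operatorname{diag}(d_1,\dots,d_E),\qquad d_e=\varepsilon+\frac{\sigma^2}{M\lambda_e}.$$
Thus $\varepsilon<d_1\le\dots\le d_E$. Bound (22) of PSV and its enlarged variant are
$$\mathrm{Bnd}:=\tau+\frac{1}{(1-\alpha)M}\sum_{e=1}^E\Big(\frac{\sigma^2}{d_e}+\frac{k\tau}{d_e^2}\Big),$$
$$\mathrm{Bnd}^+:=\tau+\frac{1}{(1-\alpha)M}\sum_{e=1}^E\Big(\frac{\sigma^2}{d_e}+\frac{k\tau}{d_1d_e}\Big).$$

Theorem 5 of PSV asserts that (1) implies $\mathbb P[\mathrm{Err}\le\mathrm{Bnd}]\ge1-\alpha$.

**Proposition 2.** There is a model as in Section 2 such that, with $E=1$, $\varepsilon=0.75$, $\alpha=0.01$ and all large $M$, condition (1) holds but $\mathbb P[\mathrm{Err}>\mathrm{Bnd}]>0.04$.

For the conditional mean we have the following.

**Theorem 3.** Assume (1). Then $\mathbb P[\mathcal E]\ge1-\alpha$, and:

(a) $\mathbb E[\mathrm{Err}\mid\mathcal E]\le\mathrm{Bnd}^+$.

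(b) If $\alpha\le1/2\le\varepsilon$, or if $\gamma\le\varepsilon^2(1-\varepsilon)/4$, then $\mathbb E[\mathrm{Err}\mid\mathcal E]\le\mathrm{Bnd}$.

**Remark 4.** The journal formulation allows any event determined by $\boldsymbol x$ with probability at least $1-\alpha$. Suppose $\alpha\le1/2$ and $M\ge6.52\,kE\log(E/\alpha)$. Since $h(1/2)>1/6.52$, we may replace any admissible $\varepsilon$ by $\max(\varepsilon,1/2)$, and this does not increase $\mathrm{Bnd}$. Part (b) then gives the journal statement for every admissible $\varepsilon$.

Condition (1) itself forces $M>kE\log(E/\alpha)$. So for $\alpha\le1/2$, the cases where we prove only (a) all lie in the window
$$1<\frac{M}{kE\log(E/\alpha)}<6.52 .$$

A valid high-probability statement also follows.

**Corollary 5.** Under (1), for every $\delta\in(0,1)$,
$$\mathbb P\big[\mathrm{Err}\le\tau+(\mathrm{Bnd}^+-\tau)/\delta\big]\ge1-\alpha-\delta .$$
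In the cases of Theorem 3(b), $\mathrm{Bnd}$ may replace $\mathrm{Bnd}^+$. For fixed $E$, $\mathrm{Err}\to\tau$ in probability as $M\to\infty$, which is Theorem 3 of PSV.

## 5. ASSESSMENT OF THE BOUNDS

**Size of the enlargement.** Since $t(d_1^{-1}-t)\le1/(4d_1^2)$ for every real $t$, and $\tau\le\mathrm{Bnd}$,
$$\mathrm{Bnd}\le\mathrm{Bnd}^+\le\Big(1+\frac{\gamma}{4\varepsilon^2(1-\alpha)}\Big)\mathrm{Bnd}.$$
PSV use $\varepsilon=0.75$ and $\alpha=0.05$. Then (1) gives $\gamma<0.012$, so the factor is below $1.006$ for every kernel.

**The two gaps in the earlier proof.** The first display of PSV's Appendix C identifies the random variable $\mathrm{Err}$, with probability $1-\alpha$, with its mean over $\mathcal E$. This leads to the statement refuted by Proposition 2.

Their step (C.8) uses $A\succeq D$ to replace $|A^{-1}c|^2$ by $|D^{-1}c|^2$, where $|\cdot|$ is the Euclidean norm. But squaring does not preserve the matrix order. For
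$$D=\begin{bmatrix}1&0\\0&5\end{bmatrix}\preceq A=\begin{bmatrix}2&1\\1&6\end{bmatrix},\qquad c=\begin{bmatrix}0\\1\end{bmatrix},$$
we get $|A^{-1}c|^2=5/121>1/25=|D^{-1}c|^2$.

**Length of the proofs.** Appendix B replaces PSV's Appendices A and C. It integrates out the field and the noise at the start, so that only the variance of one empirical mean remains. Appendix C is longer than the single step (C.8) whose role it takes, and is needed only to pass from $\mathrm{Bnd}^+$ to $\mathrm{Bnd}$.

## 6. CONCLUSIONS

The PSV bound concerns the mean error over well-conditioned designs, and does not control the $(1-\alpha)$-quantile of the error. In the mean sense it has a very short proof if one factor is enlarged, and it holds unchanged when $\alpha\le1/2\le\varepsilon$. We leave open whether it holds unchanged under (1) alone.

## Appendix A. THE PROBABILITY OF $\mathcal E$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in this form. If $Y_1,\dots,Y_M$ are independent symmetric $E\times E$ matrices with $0\preceq Y_m\preceq\gamma I$ and $\sum_m\mathbb EY_m=I$, then
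$$\mathbb P\Big[\lambda_{\min}\Big(\sum_mY_m\Big)\le\varepsilon\Big]\le E\exp\big(-h(\varepsilon)/\gamma\big),\qquad\varepsilon\in(0,1].$$
The matrices $Y_m=\phi(x_m)\phi(x_m)^T/M$ satisfy these conditions, so (1) gives $\mathbb P[\mathcal E]\ge1-\alpha$.

## Appendix B. PROOF OF THEOREM 3(a) AND COROLLARY 5

Let $\boldsymbol a:=[a_1,\dots,a_E]^T$, and for $j>E$ put $c_j:=\frac1M\sum_m\phi(x_m)\phi_j(x_m)$. Substituting the model into the estimator gives
$$A(\widehat{\boldsymbol a}-\boldsymbol a)=\Big(\frac{G^T\boldsymbol\nu}{M}-R\boldsymbol a\Big)+\sum_{j>E}a_jc_j .$$
Given $\boldsymbol x$, the summands are independent and centered, and the series converges in mean square. The bracket has covariance $\frac{\sigma^2}{M}S+R\Lambda R=\frac{\sigma^2}{M}A$. By Parseval's identity,
$$\mathrm{Err}=\tau+\frac{\sigma^2}{M}\operatorname{tr}A^{-1}+\sum_{j>E}\lambda_j|A^{-1}c_j|^2. \tag{B.1}$$

On $\mathcal E$ we have $A\succeq D\succeq d_1I$, and therefore
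$$A^{-1}\preceq D^{-1},\qquad A^{-2}\preceq A^{-1}/d_1\preceq D^{-1}/d_1. \tag{B.2}$$
Together with $\mathbb P[\mathcal E]\ge1-\alpha$, the first inequality gives
$$\mathbb E[\mathrm{Err}\mid\mathcal E]\le\tau+\frac1{1-\alpha}\Big(\frac{\sigma^2}{M}\operatorname{tr}D^{-1}+\sum_{j>E}\lambda_j\,\mathbb E\big[\mathbf 1_{\mathcal E}|A^{-1}c_j|^2\big]\Big). \tag{B.3}$$

Each entry of $c_j$ is the average of $M$ independent centered variables of variance $\int\phi_e^2\phi_j^2\,d\mu\le k$. So the second inequality in (B.2) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}|A^{-1}c_j|^2\big]\le\frac{\mathbb E[c_j^TD^{-1}c_j]}{d_1}\le\frac kM\sum_{e=1}^E\frac1{d_1d_e}.$$
Inserting this in (B.3) proves (a). ∎

For Corollary 5, note that $\mathrm{Err}-\tau\ge0$ by (B.1), and apply Markov's inequality conditionally on $\mathcal E$. For the limit, fix $\varepsilon=1/2$ and arbitrary $\alpha,\delta$. Then (1) holds for large $M$, and $\mathrm{Bnd}^+-\tau=O(1/M)$. ∎

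## Appendix C. PROOF OF THEOREM 3(b)

**Lemma 6.** Suppose that
$$(2+1/\varepsilon)\gamma\le\varepsilon,\qquad \gamma\big[\tfrac12+(2+1/\varepsilon)(2+\gamma)\big]\le2(1-\varepsilon). \tag{C.1}$$
Then $\mathbb E[\mathbf 1_{\mathcal E}|A^{-1}c_j|^2]\le\frac kM\operatorname{tr}D^{-2}$ for every $j>E$.

By (B.3), part (b) follows from the lemma once (C.1) is checked. We may assume $E\ge2$, since $\mathrm{Bnd}^+=\mathrm{Bnd}$ for $E=1$.

- Let $\alpha\le1/2\le\varepsilon$. Convexity of $h$ gives $h(\varepsilon)\le(1-\log2)(1-\varepsilon)$, and $\log(E/\alpha)\ge2\log2$. Since $\log2>9/13$, (1) yields $\gamma\le\frac29(1-\varepsilon)\le\frac19$. Hence $(2+1/\varepsilon)\gamma\le\frac49$, and the bracket in (C.1) is at most $\frac12+\frac{76}9<9$.
- Let $\gamma\le\varepsilon^2(1-\varepsilon)/4$. Then $2+1/\varepsilon\le3/\varepsilon$ and the bracket is at most $8/\varepsilon$, so both inequalities hold.

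To prove the lemma, we expand $A^{-1}$ around
$$Q:=(\mathbb EA)^{-1}=(I+R)^{-1}=\operatorname{diag}(q_1,\dots,q_E).$$
This is the matrix behind the second estimator of Pillonetto et al. (2019). Note that $q_e\le\min(1,1/d_e)$. Write
$$g:=\phi_j,\qquad c:=c_j,\qquad W:=S-I,\qquad |w|_*^2:=w^TD^{-1}w,$$
$$\theta:=\frac kM\sum_{e=1}^E\frac{q_e^2}{d_e},\qquad s:=\frac1M\sum_{e=1}^Eq_e^2\int(k-\phi_e^2)g^2\,d\mu\ \ge0 .$$

### C.1 Removing the inverse and the event

Put $v:=Qc$ and $z:=A^{-1}Wv$. From $A=Q^{-1}+W$ we get $A^{-1}c=v-z$ and $z=QWv-QWz$. Hence
$$|A^{-1}c|^2=|v|^2-2v^TQWv+2(WQv)^Tz+|z|^2 .$$
We always have $2(WQv)^Tz\le|WQv|_*^2+z^TDz$. On $\mathcal E$, moreover,
$$\varepsilon|z|^2\le z^TDz\le z^TAz=(Wv)^TA^{-1}Wv\le|Wv|_*^2 .$$
It follows that
$$\mathbf 1_{\mathcal E}|A^{-1}c|^2\le|v|^2-2v^TQWv+|WQv|_*^2+(1+1/\varepsilon)|Wv|_*^2. \tag{C.2}$$
This also holds outside $\mathcal E$: since $Q^2\preceq D^{-1}$, the right side is at least $|v-QWv|^2\ge0$.

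### C.2 The first two terms of (C.2)

The quantities $c$ and $W$ are the averages of the centered variables
$$\xi_m:=\phi(x_m)g(x_m),\qquad X_m:=\phi(x_m)\phi(x_m)^T-I.$$
By independence,
$$\mathbb E|v|^2=\frac kM\operatorname{tr}Q^2-s. \tag{C.3}$$
In $v^TQWv=M^{-3}\sum_{l,m,n}\xi_l^TQ^2X_mQ\xi_n$, only terms with $l=m=n$ can have nonzero mean. Each such term equals, at $x_m$,
$$g^2\big[(\phi^TQ^2\phi)(\phi^TQ\phi)-\phi^TQ^3\phi\big]\ge g^2\sum_eq_e^3(\phi_e^4-\phi_e^2)\ge-\tfrac14g^2\operatorname{tr}Q^3 .$$
Using $q_e\le1/d_e$ and $k\ge1$, we obtain
$$-2\,\mathbb E[v^TQWv]\le\frac{\operatorname{tr}Q^3}{2M^2}\le\frac{\gamma\theta}2. \tag{C.4}$$

### C.3 The last two terms of (C.2)

Both involve $|WFc|_*^2$ with $F\in\{Q,Q^2\}$, so that $0\le F_{ee}\le q_e$. Let $\eta_m:=X_mF\xi_m$ and $\bar\eta:=\mathbb E\eta_1$. Following Hoeffding (1948), write
$$M^2WFc=M\bar\eta+\sum_m(\eta_m-\bar\eta)+\sum_{m<n}(X_mF\xi_n+X_nF\xi_m).$$
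Each nonconstant summand integrates to zero in each location it involves. The summands are therefore orthogonal, and
$$\mathbb E|WFc|_*^2\le\frac{|\bar\eta|_*^2}{M^2}+\frac{\mathbb E|\eta_1|_*^2}{M^3}+\frac{2\,\mathbb E|X_1F\xi_2|_*^2}{M^2}. \tag{C.5}$$
Both $1/d_e$ and $q_e^2$ are nonincreasing in $e$, so Chebyshev's sum inequality gives
$$(k/M)^2\operatorname{tr}D^{-1}\operatorname{tr}Q^2\le\gamma\theta. \tag{C.6}$$

*First term of (C.5).* Put $\psi:=\sum_eF_{ee}(k-\phi_e^2)$. Since $\int\phi g\,d\mu=0$, we have $\bar\eta=-\int\phi\,g\psi\,d\mu$. By Cauchy-Schwarz, $\psi^2\le kE\sum_eq_e^2(k-\phi_e^2)$. Bessel's inequality then gives
$$|\bar\eta|^2\le\int g^2\psi^2\,d\mu\le kEMs.$$
As $D\succeq\varepsilon I$, the term is at most $\gamma s/\varepsilon$.

*Second term.* The $e$-th entry of $\eta_1$ is $g\phi_e(\phi^TF\phi-F_{ee})$, evaluated at $x_1$. Both $\phi^TF\phi$ and $F_{ee}$ lie in $[0,k\operatorname{tr}Q]$. Hence
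$$\mathbb E|\eta_1|_*^2\le k^3\operatorname{tr}D^{-1}(\operatorname{tr}Q)^2\le k^3E\operatorname{tr}D^{-1}\operatorname{tr}Q^2 .$$
By (C.6), the term is at most $\gamma^2\theta$.

*Third term.* For fixed $w$, the vector $X_1w$ is the centered version of $\phi(x_1)\phi(x_1)^Tw$. So
$$\mathbb E|X_1w|_*^2\le\int|\phi|_*^2(\phi^Tw)^2d\mu\le k\operatorname{tr}D^{-1}\,|w|^2 .$$
Take $w=F\xi_2$, which is independent of $X_1$ and satisfies $\mathbb E|w|^2\le k\operatorname{tr}Q^2$. By (C.6), the term is at most $2\gamma\theta$.

### C.4 Conclusion of the proof of Lemma 6

Taking expectations in (C.2) and then applying (C.1),
$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}|A^{-1}c|^2\big]&\le\frac kM\operatorname{tr}Q^2-s+\frac{\gamma\theta}2+\Big(2+\frac1\varepsilon\Big)\Big(\frac{\gamma s}\varepsilon+(2+\gamma)\gamma\theta\Big)\\&\le\frac kM\operatorname{tr}Q^2+2(1-\varepsilon)\theta .\end{aligned}$$
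Finally, $1/d_e=q_e+(1-\varepsilon)q_e/d_e$, and squaring gives $1/d_e^2\ge q_e^2+2(1-\varepsilon)q_e^2/d_e$. The last line is thus at most $\frac kM\operatorname{tr}D^{-2}$. ∎

## Appendix D. PROOF OF PROPOSITION 2

Let $\mu$ be uniform on $[0,1]$, let $\sigma=1$, and take
$$K(x,x')=2+2\cos(2\pi x)\cos(2\pi x').$$
The nonzero eigenvalues are $\lambda_1=2$ and $\lambda_2=1$, with $\phi_1=1$ and $\phi_2=\sqrt2\cos2\pi x$. The full trigonometric basis satisfies Assumption 1 with $k=2$.

For $E=1$ we have $\tau=1$ and $A=1+1/(2M)$. Since $h(3/4)>0$, condition (1) holds for large $M$. By (B.1) and the central limit theorem,
$$M(\mathrm{Err}-1)=\frac1A+\frac1{A^2}\Big(\frac1{\sqrt M}\sum_m\phi_2(x_m)\Big)^2\ \longrightarrow\ 1+N^2$$
in distribution, where $N$ is standard normal. On the other hand,
$$M(\mathrm{Bnd}-1)\longrightarrow\frac{4/3+32/9}{0.99}<5 .$$
Therefore $\liminf_{M}\mathbb P[\mathrm{Err}>\mathrm{Bnd}]\ge\mathbb P[|N|>2]>0.045$, whereas $\alpha=0.01$. ∎
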